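\documentclass{article}
\usepackage{amsfonts}
\usepackage{amsmath}

\begin{document}

\title{A sharp threshold for computing\\ Exponentially Tilted Empirical Likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

Schennach (2005) writes the exponentially tilted empirical likelihood (ETEL) estimator as a root of a just-identified system. She shows that an auxiliary parameter $\kappa$ of this system matches the Lagrange multiplier of empirical likelihood (EL) to higher order. The EL multiplier has two further properties that no expansion can detect. It satisfies $\kappa'g_i<1$ at every observation and, for linear restrictions on a mean, it proves that the maximum found is global. We ask whether the $\kappa$ of ETEL has these properties, and what happens when it does not.

The answer depends on the number $\rho=\max_i\kappa'g_i$. We work with linear restrictions on a mean, for which EL and exponential tilting (ET) are both convex problems. A root with $\rho\le1$ is a global maximum of the ETEL likelihood, and the maximal value can then be computed in polynomial time. If we only know that $\rho\le1+\epsilon$, the problem is NP-hard, even with one overidentifying restriction. Correct specification puts us in the first case. If a Gaussian moment condition is violated by $c/\sqrt{2\log n}$, the worst-case computing time is polynomial for $c<1$ and $\exp(n^{1-1/c^2+o(1)})$ for $c>1$, where the lower bound assumes the exponential time hypothesis.

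The theory of ETEL under misspecification assumes a unique pseudo-true value (Schennach, 2007; Chib, Shin and Simoni, 2018), and Schennach (2007, Section 3.1) regards the nested optimization as no obstacle to implementation. We know of no earlier result on the complexity of ETEL. The closest statistical precedent is Zwiernik, Uhler and Richards (2017). They study the Gaussian likelihood under linear restrictions on the covariance, which can be multimodal but is concave on a region that contains its maximum with high probability.

\section{Definitions}

Let $x_i=(h_i',y_i')'$, $i=1,\dots,n$, with $h_i\in\mathbb{R}^r$ and $y_i\in\mathbb{R}^p$, and let
\[
g_i=g(x_i,\theta)=\left[\begin{array}{c}h_i\\ y_i-\theta\end{array}\right],\qquad
G=\frac{\partial g_i}{\partial\theta'}=\left[\begin{array}{c}0\\ -I\end{array}\right].
\]
There are $r$ overidentifying restrictions. Every model in which $E[x]$ is an affine, one-to-one function of $\theta$ takes this form after an affine change of $x$. Examples are estimation with auxiliary information, a common mean, and a test on some coordinates of a mean. Bars denote sample averages, and $v_i=x_i-\bar x$.

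We assume throughout that the origin is interior to the convex hull of the $h_i$, and that the $x_i$ do not lie in a hyperplane. The phrase ``for every $y$'' refers to every $p$ and every $y_1,\dots,y_n$ that meet the second condition.

\subsection{Moment conditions for ETEL}

For $\lambda=(s',t')'\in\mathbb{R}^r\times\mathbb{R}^p$, define
\[
w_i(\lambda)=\frac{e^{\lambda'v_i}}{\sum_je^{\lambda'v_j}},\qquad
F(\lambda)=n^{-1}\sum_ie^{\lambda'v_i}.
\]
Since $\sum_iv_i=0$, we have $-n^{-1}\sum_i\log(nw_i)=\log F(\lambda)\ge0$. Also $F(\lambda)\to\infty$ as $|\lambda|\to\infty$.

For each $t$, exactly one $s=s(t)$ gives $\sum_iw_ih_i=0$, namely the minimizer of $\sum_ie^{s'h_i+t'y_i}$. The resulting weights are the ETEL weights at $\theta(t)=\sum_iw_iy_i$. The map $t\mapsto\theta(t)$ is a bijection onto the set where the ETEL likelihood is positive. We can therefore write the ETEL problem as
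\[
\ell(t)=\log F(s(t),t),\qquad \hat\ell=\min_t\ell(t).
\]
The ETEL estimates are the values of $\theta(t)$ at the global minimizers, and $2n\hat\ell$ is the overidentification statistic.

Following Schennach (2005), let $\tau_i=\exp(\lambda'g_i)$. A \emph{root} is a solution $(\tau,\kappa,\lambda,\theta)$ of
\begin{equation}
n^{-1}\sum_i\left[\begin{array}{c}
\tau_i-\tau\\
\tau_ig_i\\
(\tau-\tau_i)g_i+\tau_ig_ig_i'\kappa\\
\tau_iG'\kappa+\tau_iG'\lambda g_i'\kappa+(\tau-\tau_i)G'\lambda
\end{array}\right]=0.\tag{1}
\end{equation}
To each root we attach $\rho=\max_i\kappa'g_i$.

\subsection{Moment conditions for EL and ET}

The EL problem (Qin and Lawless, 1994) reduces to
\[
\hat\ell^{EL}=\max_{\kappa\in\mathbb{R}^r}n^{-1}\sum_i\log(1-\kappa'h_i),\qquad
\hat\theta^{EL}=n^{-1}\sum_i\frac{y_i}{1-\hat\kappa'h_i}.
\]
The ET estimate (Kitamura and Stutzer, 1997) is $\theta(0)$. Each estimate is unique, and each requires only an $r$-dimensional convex problem that does not involve $y$.

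\subsection{Other definitions and conventions}

For any probability vector $w$, let $\Omega_w=\sum_iw_ih_ih_i'$. We abbreviate ``with probability approaching one'' to w.p.a.\ 1.

In statements about computation the data are rational, and ``polynomial'' refers to their length in bits. It is convenient to replace $\lambda$ by $b=(\lambda'v_i)_{i\le n}$, which ranges over a subspace $W$ of $\mathbb{R}^n$. The coordinates of $b$ sum to zero, so
\[
Q(C)=\{b\in W: b_i\le C\text{ for all }i\}\subset[-nC,C]^n
\]
is a polytope. It contains every $b$ at which $F\le e^C/n$.

We use one algorithmic fact and one hypothesis.

\medskip\noindent\textbf{(E)} Let $f$ be convex, with Lipschitz constant $\Lambda$, on a rational polytope. Suppose its values can be computed to accuracy $\eta$ in time polynomial in the input and $\log(1/\eta)$. Then a point at which $f$ is within $\eta$ of its minimum can be found, or the polytope shown to be empty, in time polynomial in the input, $\log\Lambda$ and $\log(1/\eta)$ (Gr\"otschel, Lov\'asz and Schrijver, 1988, Chapters 4 and 6).

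\medskip\noindent\textbf{(ETH)} No randomized algorithm with error probability at most $1/3$ decides 3-SAT formulas with $M$ clauses in time $2^{o(M)}$. This is the randomized exponential time hypothesis, in the form given by the sparsification lemma of Impagliazzo, Paturi and Zane (2001).

\section{Lagrangian form of the moment conditions}

Because $G$ is constant, the first two blocks of (1) reduce the fourth to $G'\kappa=0$. The last $p$ coordinates of $\kappa$ thus vanish. From now on $\kappa$ denotes its first $r$ coordinates, so that $\rho=\max_i\kappa'h_i$.

Put $u_i=w_i(1-\kappa'h_i)$. The second block says that $\theta=\sum_iw_iy_i$ and $\sum_iw_ih_i=0$, and hence $\sum_iu_i=1$. The third block, divided by $\tau$, says that $\sum_iu_ig_i=\bar g$. The system is therefore equivalent to
\begin{equation}
\sum_iw_ih_i=0,\qquad\sum_iu_iv_i=0.\tag{2}
\end{equation}
These are the stationarity conditions of
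\[
\mathcal{L}(\lambda,\kappa)=n^{-1}\sum_i(1-\kappa'h_i)e^{\lambda'v_i},
\]
the Lagrangian for minimizing $F$ subject to $\sum_ih_ie^{\lambda'v_i}=0$. The derivative of this constraint in $s$ is nonsingular, so every global minimizer gives a root. Let $\hat\rho$ be the supremum of $\rho$ over the global minimizers.

The first $r$ rows of the second equation in (2) give
\begin{equation}
\kappa=-\Omega_w^{-1}\bar h.\tag{3}
\end{equation}

\section{The case $\rho\le1$}

Let $\mathcal{K}=\{\kappa:\kappa'h_i\le1\text{ for all }i\}$ be the closure of the set of admissible EL multipliers. It is a polytope containing the origin. Define
\[
\Phi(\lambda)=\max_{\kappa\in\mathcal{K}}\mathcal{L}(\lambda,\kappa).
\]
The function $\Phi$ is convex. It satisfies $\Phi\ge F$, with equality when $\sum_iw_ih_i=0$. The arithmetic-geometric mean inequality gives $\mathcal{L}\ge\prod_i(1-\kappa'h_i)^{1/n}$ for $\kappa\in\mathcal{K}$. Hence
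\[
\hat\ell^{EL}\le\log\min\Phi\le\hat\ell .
\]

\medskip\noindent\textbf{Result 1.} \emph{
(i) A root with $\rho\le1$ is a global minimizer of $\ell$. If $\rho<1$, it is the only one.
(ii) We have $\log\min\Phi=\hat\ell$ if and only if some root has $\rho\le1$.
(iii) In that case $\hat\ell$ can be computed to accuracy $\eta$ in time polynomial in the data and $\log(1/\eta)$. If $\rho\le1-\epsilon$, so can the ETEL estimate, with a further polynomial dependence on $\log(1/\epsilon)$.}

\medskip
The argument is a Lagrangian certificate for a sum of exponentials, of the kind developed for signomial programs by Chandrasekaran and Shah (2016). Here the certificate is already part of system (1).

\subsection{Proof that a root with $\rho\le1$ is a global minimizer}

Let $(\lambda,\kappa)$ be such a root, so that $\kappa\in\mathcal{K}$ and $u_i\ge0$. For any $\tilde\lambda$, put $d_i=(\tilde\lambda-\lambda)'v_i$. By (2), $\sum_iu_id_i=0$, and so
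\begin{equation}
\Phi(\tilde\lambda)\ge\mathcal{L}(\tilde\lambda,\kappa)
=F(\lambda)\Big[1+\sum_iu_i(e^{d_i}-1-d_i)\Big]\ge F(\lambda).\tag{4}
\end{equation}
Thus $\lambda$ minimizes $\Phi$. Since $\Phi=F$ on the constraint set, it also solves the ETEL problem, and $\min\Phi=e^{\hat\ell}$. If $\rho<1$, all $u_i$ are positive. Equality in (4) then forces $d=0$, that is, $\tilde\lambda=\lambda$.

\subsection{Proof that $\log\min\Phi=\hat\ell$ only in this case}

Suppose that $\min\Phi=e^{\hat\ell}$, and let $\hat\lambda$ solve the ETEL problem. Then $\hat\lambda$ minimizes $\Phi$. At $\hat\lambda$, every $\kappa\in\mathcal{K}$ attains the maximum that defines $\Phi$. The subdifferential of $\Phi$ at $\hat\lambda$ is therefore the convex set $\{\partial_\lambda\mathcal{L}(\hat\lambda,\kappa):\kappa\in\mathcal{K}\}$. This set contains zero, so (2) holds for some $\kappa\in\mathcal{K}$.

\subsection{Calculation of $\hat\ell$ and of the estimate}

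Let $K=\max_i\max_{\kappa\in\mathcal{K}}(1-\kappa'h_i)$. The maximum is attained at a vertex of $\mathcal{K}$, so $\log K$ is polynomially bounded. Since $F\le\Phi$ and $\Phi(0)\le K$, the minimizers of $\Phi$ lie in $Q(C)$ with $C=\lceil\log nK\rceil$. On this polytope $\Phi$ has Lipschitz constant at most $Ke^C$ in $b$, and each of its values is the value of a linear program. By (E) we obtain $\min\Phi$, which is at least 1, and hence its logarithm.

Now let $\rho\le1-\epsilon$, and let $\Phi(\tilde\lambda)\le(1+\eta)\min\Phi$. Put $f_i=e^{d_i}-1-d_i$. Since $u_i\ge\epsilon w_i$, (4) gives $\sum_iw_if_i\le\eta/\epsilon$. We have $|e^{d_i}-1|\le\sqrt{2f_i}+f_i$, and $w_i(\tilde\lambda)$ is proportional to $w_ie^{d_i}$. It follows that
\[
\sum_i|w_i(\tilde\lambda)-w_i|\le2\sum_iw_i|e^{d_i}-1|\le2\big(\sqrt{2\eta/\epsilon}+\eta/\epsilon\big).
\]
So $\sum_iw_i(\tilde\lambda)y_i$ approximates the estimate to any required accuracy.

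\section{The case $\rho>1$}

\textbf{Result 2.} \emph{Fix $\epsilon>0$. Consider data with $r=1$, all entries in $\{0,\pm1,\pm2\}$, and $\hat\rho\le1+\epsilon$.
(i) It is NP-hard to compute $n\hat\ell$ to within $10^{-3}$, or even to within $n^{1-\gamma}$ for any fixed $\gamma\in(0,1)$.
(ii) It is NP-hard to find the signs of the coordinates of an ETEL estimate.
(iii) There are such data with $n=O(p)$ that have an ETEL estimate in each of the $2^p$ open orthants, while the EL and ET estimates are zero.}

\medskip
Sections 4.1 to 4.3 work with a general scalar sample $h$, as they are needed again in Section 5.

\subsection{Construction of $y$}

By a \emph{sign system} we mean $L\le p$ equations $q_l'\sigma=0$ in the unknown $\sigma\in\{-1,1\}^p$, where each $q_l$ has four nonzero entries, all equal to $\pm1$.

The usual passage to not-all-equal clauses turns 3-SAT into a sign system. Code true as $1$, and add one global variable $\sigma_0$. Replace a clause with literals $\alpha_1,\alpha_2,\alpha_3$, on distinct variables, by
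\[
\alpha_1+\alpha_2+\chi_1+\chi_2=0,\qquad-\chi_1+\alpha_3+\sigma_0+\chi_3=0,
\]
where $\chi_1,\chi_2,\chi_3$ are new variables. Changing all signs if necessary, we may take $\sigma_0=-1$. The two equations are then solvable exactly when some $\alpha_j=1$. A formula with $M$ clauses thus gives a sign system with $p\le6M+1$.

Let $k$ be a positive integer. Suppose that among the $h_i$ a value $a>0$ occurs at least $2pk$ times and the value $0$ at least $4p$ times. With $e_j$ the unit vectors of $\mathbb{R}^p$, assign the $y_i$ as follows:
\begin{itemize}
\item each of the vectors $\pm e_j$ to $k$ observations with $h_i=a$;
\item each of the vectors $\pm2e_j$ and $\pm2q_l$ to one observation with $h_i=0$;
\item the zero vector to all other observations.
\end{itemize}
The $x_i$ do not lie in a hyperplane. The $y_i$ sum to zero at each value of $h$, so $\bar y=0$ and the EL and ET estimates are zero.

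\subsection{Calculation of $\ell(t)$}

Let $z_j=\cosh t_j$ and $z=p^{-1}\sum_jz_j\ge1$. Using $\cosh2t_j=2z_j^2-1$, we find
\[
\sum_ie^{sh_i+t'y_i}=S(s,z)+4p(z^2-1)+D(t),
\]
where
\begin{align*}
S(s,z)&=\sum_ie^{sh_i}+2pk(z-1)e^{sa},\\
D(t)&=4\sum_j(z_j-z)^2+2\sum_l\big(\cosh(2q_l't)-1\big)\ge0.
\end{align*}
The constraint on $s$ is $\partial_sS(s,z)=0$. It involves $t$ only through $z$, and we call its solution $s_z$. Define
\[
T_z=S(s_z,z)+4p(z^2-1),\qquad V_z=\partial_s^2S(s_z,z),\qquad\kappa_z=-\bar h\,T_z/V_z.
\]
Then
\begin{equation}
\ell(t)=\psi(z)+\log\Big(1+\frac{D(t)}{T_z}\Big),\qquad\psi(z)=-s_z\bar h+\log(T_z/n).\tag{5}
\end{equation}
Since $s_z$ minimizes $S(\cdot,z)$, and $2pk$ and $4p$ are at most $n$,
\begin{equation}
T_z\le S(0,z)+4pz^2\le2nz^2.\tag{6}
\end{equation}
Finally, $ds_z/dz=-2pka\,e^{s_za}/V_z$ and $dT_z/dz=2pke^{s_za}+8pz$, which give
\begin{equation}
\frac{d\psi}{dz}=\frac{2p}{T_z}\Big[4z-ke^{s_za}(\kappa_za-1)\Big].\tag{7}
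\end{equation}
Thus $\psi$ can decrease only where $\kappa_za>1$. The condition we need is
\begin{equation}
s_z\ge0\quad\text{and}\quad\kappa_za\ge1+9/k\qquad\text{for all }z\in[1,2].\tag{8}
\end{equation}
It does not involve the $q_l$.

\subsection{Proof that $\hat\ell$ decides the sign system}

Assume (8). By (6) and (7), $d\psi/dz\le-1/(4n)$ on $[1,2]$. Let $\psi^*=\min_{z\ge1}\psi(z)$. By (5), this is the value of $\hat\ell$ for the empty system, $L=0$, so the minimum is attained. It is attained only at points $z\ge2$.

\medskip\noindent\emph{Solvable system.} By (5), $\ell(t)\ge\psi^*$, with equality exactly when $z$ minimizes $\psi$ and $D(t)=0$. This means $t=\omega\sigma$, where $\omega>0$, $\cosh\omega$ minimizes $\psi$, and $\sigma$ solves the system. Hence $\hat\ell=\psi^*$, and the ETEL estimates are
\begin{equation}
\theta(\omega\sigma)=\frac{2ke^{s_za}\sinh\omega+4\sinh2\omega}{T_z}\,\sigma .\tag{9}
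\end{equation}
Their sign vectors are exactly the solutions of the system.

\medskip\noindent\emph{Unsolvable system.} We first show that $D(t)\ge(z-1)^2/4$ for all $t$. Write $z=\cosh\omega$ with $\omega\ge0$, and choose $\sigma$ with $t_j=\sigma_j|t_j|$. Some $l$ has $|q_l'\sigma|\ge2$. There are two cases.
\begin{itemize}
\item If $\big||t_j|-\omega\big|\le\omega/4$ for all $j$, then $|q_l't|\ge2\omega-\omega=\omega$. So $D\ge2(\cosh2\omega-1)=4(z^2-1)$.
\item Otherwise, by convexity of $\cosh$, some $j$ has $|z_j-z|\ge\cosh\omega-\cosh(3\omega/4)\ge(z-1)/4$. So $D\ge(z-1)^2/4$.
\end{itemize}
For $z\ge3/2$, this bound and (6) give $D/T_z\ge1/(72n)$. For $z\le3/2$, we have $\psi(z)\ge\psi(2)+1/(8n)$. In both cases (5) gives $\ell(t)\ge\psi^*+1/(73n)$, and therefore
\begin{equation}
n\hat\ell\ge n\psi^*+1/73.\tag{10}
\end{equation}

Two evaluations of $n\hat\ell$ to within $10^{-3}$, one for the given system and one for the empty system, thus decide solvability. So does checking the signs of any one ETEL estimate against the equations.

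\subsection{Proof that $\hat\rho\le1+\epsilon$ can be arranged}

Let $h_i$ take the values $1$, $0$ and $-1$ on $n_1$, $\beta n_1$ and $9n_1$ observations, where $\beta>6$ is rational. Take $a=1$, and put $\delta=-\bar h=8/(10+\beta)<1$. Define
\[
A=\sum_{h_i=1}e^{t'y_i}=n_1+2pk(z-1)\ge n_1,\qquad Z=\sum_{h_i=0}e^{t'y_i}\ge\beta n_1.
\]
The constraint gives $e^s=3\sqrt{n_1/A}$. For any $t$, let $\kappa(t)$ be the right-hand side of (3). Then
\[
\kappa(t)=\delta\Big(1+\frac{Z}{6\sqrt{n_1A}}\Big),\qquad
e^{\ell(t)}=\frac{6\cdot3^\delta n_1}{\delta n}\Big(\frac{A}{n_1}\Big)^{(1-\delta)/2}\kappa(t).
\]
At $t=0$ we have $A=n_1$ and
\[
\kappa(0)=1+\epsilon_1,\qquad\epsilon_1=\frac{\beta-6}{3(10+\beta)}<\frac13.
\]
A global minimizer has $\ell(t)\le\ell(0)$ and $A\ge n_1$, hence $0<\kappa(t)\le\kappa(0)$. So $\hat\rho\le1+\epsilon_1$. We choose $\beta$ so that $\epsilon_1\le\epsilon$.

To verify (8), take $k=\lceil18/\epsilon_1\rceil$ and $n_1\ge4pk/\epsilon_1$, with $\beta n_1$ an integer and $n_1=O(p)$. For $z\in[1,2]$ we have $A\le2n_1$, so $s_z>0$. Moreover
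\[
\kappa_z\ge\delta\Big(1+\frac{\beta}{6}\sqrt{\frac{n_1}{A}}\Big)
\ge\frac{1+\epsilon_1}{1+pk/n_1}\ge1+\frac{\epsilon_1}{2}\ge1+\frac9k .
\]
Section 4.3 now gives (ii) and the first claim in (i). The empty system gives (iii).

Repeating every observation $R$ times leaves $\ell$ and $\hat\rho$ unchanged, and multiplies the gap in (10) by $R$. Taking $R$ polynomially large gives the second claim in (i).

\subsection{A consequence for the pseudo-true value}

Take the data of Section 4.4 with $p=1$ and $L=0$, and regard their empirical distribution as a population. It has finite support, and $y$ is symmetric given $h$. In i.i.d.\ samples from it, the EL and ET estimates are $O_p(n^{-1/2})$, because their weights depend only on $h$ and converge after multiplication by $n$.

The functions $\ell(t)$ and $\theta(t)$ are jointly continuous in $t$ and the cell frequencies. The sublevel sets of $\ell$ are uniformly bounded for frequencies near the true ones. Every ETEL estimate therefore approaches the set (9), which excludes zero. If ties are broken symmetrically, the estimate is positive or negative with probability tending to $1/2$ each.

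So ETEL has no probability limit in this example, while both of its parent estimators are root-$n$ consistent for $E[y]$. In particular, uniqueness of the ETEL pseudo-true value does not follow from uniqueness for EL and ET.

\section{Random samples}

We now draw $h$ at random and leave $y$ arbitrary. All events below concern $h$ alone.

\medskip\noindent\textbf{Result 3.} \emph{Let the $h_i$ be i.i.d.
(i) If $E[h]=0$ and $E[hh']$ is finite and nonsingular, then $\sup_y\hat\rho\to0$ in probability. Hence, w.p.a.\ 1 and for every $y$, the ETEL estimate is unique and is found in polynomial time by minimizing $\Phi$.
(ii) Let $h$ be scalar, integer-valued and unbounded above, with $E[h]<0$, $P(h=0)>0$ and $E[e^{sh}]<\infty$ for all $s$. Then there is $c_1>0$ such that, w.p.a.\ 1, the construction of Section 4.1 is possible and satisfies (8) for all $p\le c_1n$.}

\medskip
The transition between these cases can be located exactly. Fix a rational $c>0$, and put
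\[
\delta_n=\frac{c}{\sqrt{2\log n}},\qquad\gamma^*=\max\{0,1-c^{-2}\}.
\]
Let the $h_i$ be independent $N(-\delta_n,1)$ variables, recorded to the nearest multiple of $1/\lceil\log n\rceil$. An algorithm \emph{succeeds on $h$} if, for every $y$, it returns $n\hat\ell$ to within $10^{-3}$. It has \emph{exponent} $\gamma$ if its running time is at most $\exp(n^\gamma)$ times a polynomial in the data.

\medskip\noindent\textbf{Result 4.} \emph{
(i) We have $\sup_y\hat\rho\le c+o_p(1)$. So, for $c<1$, a polynomial-time algorithm succeeds w.p.a.\ 1.
(ii) For every $\gamma>\gamma^*$, an algorithm of exponent $\gamma$ succeeds w.p.a.\ 1. It also returns $t$ with $n\ell(t)\le n\hat\ell+10^{-3}$.
(iii) Let $c>1$ and $0<\gamma<\gamma^*$. Then, w.p.a.\ 1, some $y$ has at least $2^{n^\gamma}$ ETEL estimates. Under (ETH), no algorithm of exponent $\gamma$ succeeds with probability at least $3/4$ for all large $n$.}

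\subsection{Calculation of a lower bound on $\Omega_w$}

Suppose that $h_i=\zeta_i+o(1)$ uniformly in $i$, where the $\zeta_i$ are i.i.d.\ with mean zero and identity covariance. This covers Result 4 and, after a linear change of $h$, Result 3(i). Let $\ell_0=\ell(0)$, which does not depend on $y$. We show that
\begin{equation}
s(0)=O_p(|\bar h|),\qquad\ell_0=o_p(1),\qquad
\inf_w\lambda_{\min}(\Omega_w)\ge1-o_p(1),\tag{11}
\end{equation}
where the infimum is over all probability vectors with $-n^{-1}\sum_i\log(nw_i)\le\ell_0+1/n$.

By the uniform law of large numbers, there is $c_0>0$ such that, w.p.a.\ 1, $n^{-1}\sum_i(\nu'h_i)_+^2\ge c_0$ for all unit vectors $\nu$. In particular, the convex hull condition holds. Now $s(0)$ minimizes $n^{-1}\sum_ie^{s'h_i}$, and $e^x\ge1+x+x_+^2/2$. Hence
\[
1\ge n^{-1}\sum_ie^{s(0)'h_i}\ge1-|s(0)|\,|\bar h|+c_0|s(0)|^2/2 .
\]
This gives $|s(0)|\le2|\bar h|/c_0$, and then $\ell_0\le-s(0)'\bar h=o_p(1)$.

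For $w$ as in (11) and any $B>0$, Pinsker's inequality gives
\[
\nu'\Omega_w\nu\ge n^{-1}\sum_i\min\{(\nu'h_i)^2,B\}-B\sqrt{(\ell_0+1/n)/2}.
\]
Uniformly in $\nu$, the right-hand side tends in probability to $E[\min\{(\nu'\zeta)^2,B\}]$. This tends to 1, uniformly in $\nu$, as $B\to\infty$, which proves (11).

\subsection{Proof that $\hat\rho<1$ below the threshold}

A global minimizer has $\ell\le\ell_0$. By (3) and (11),
\[
\sup_y\hat\rho\le(1+o_p(1))\,|\bar h|\max_i|h_i| .
\]
In Result 3(i), $|\bar h|=O_p(n^{-1/2})$ and $\max_i|h_i|=o_p(n^{1/2})$. In Result 4, the rounding error is $o(\delta_n)$, so $\bar h=-\delta_n(1+o_p(1))$, while $\max_i|h_i|=\sqrt{2\log n}\,(1+o_p(1))$. Together with Result 1, this proves Results 3(i) and 4(i).

\subsection{Proof that (8) holds under fixed misspecification}

In Result 3(ii), the function $\varphi(s)=E[e^{sh}]$ has a minimizer $s^*>0$. Put
\[
\kappa^*=-E[h]\,\varphi(s^*)/\varphi''(s^*)>0.
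\]
Choose an atom $a$ of $h$, and an integer $k$, with $\kappa^*a>1+9/k$.

Near $s^*$, the function $S(s,z)/n$ and its first two derivatives in $s$ differ from $\varphi$ and its derivatives by $o_p(1)+O(c_1)$. This holds uniformly in $z\in[1,2]$ and $p\le c_1n$. Since $T_z\ge S(s_z,z)$, condition (8) holds w.p.a.\ 1 when $c_1$ is small. For small $c_1$, the values $a$ and $0$ also occur often enough.

\subsection{Proof that every exponent above $\gamma^*$ is attained}

We combine an exact penalty (Han and Mangasarian, 1979) with a subdivision of the nonconvex variables (Falk and Soland, 1969). The point is that few variables need to be subdivided.

Fix a rational $\epsilon>0$ with $1-\{(1+\epsilon)c\}^{-2}<\gamma$. Let $\bar\kappa$ be a rational number of polynomial length with $\bar\kappa/\delta_n\to1+\epsilon$. Write $\mu=\sum_iw_ih_i$, and define
\[
\Psi(\lambda)=\max_{|\kappa|\le\bar\kappa}\mathcal{L}(\lambda,\kappa)=F(\lambda)(1+\bar\kappa|\mu|).
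\]

\medskip\noindent\emph{The penalty is exact.} We claim that, w.p.a.\ 1, for every $y$ and $t$,
\begin{equation}
\min_s\Psi(s,t)\le e^{\ell_0+1/n}\quad\text{implies}\quad\min_s\Psi(s,t)=e^{\ell(t)}.\tag{12}
\end{equation}
The minimum over $s$ is attained, because $\Psi\ge F$. Suppose that $\mu\ne0$ at a minimizer. Near that point, $\Psi=\mathcal{L}(\cdot,\kappa)$ with $\kappa=-\bar\kappa\,\mathrm{sign}(\mu)$. Setting the derivative in $s$ to zero gives
\[
\mu-\bar h-\kappa(\Omega_w-\mu\bar h)=0.
\]
Multiplying by $\mathrm{sign}(\mu)$, and using $\bar\kappa|\bar h|\le1$, we obtain
\[
\bar\kappa\,\Omega_w\le|\bar h|-|\mu|(1-\bar\kappa|\bar h|)\le|\bar h| .
\]
But $\log F\le\ell_0+1/n$ at this point, so (11) gives $\bar\kappa\Omega_w\ge(1+\epsilon-o_p(1))|\bar h|$. This is a contradiction. Hence $\mu=0$, which proves (12).

It follows that $\min\Psi=e^{\hat\ell}$. It also follows that, for large $n$, any point with $\Psi\le\min\Psi+O(n^{-2})$ has $\ell(t)\le\hat\ell+O(n^{-2})$. It remains to find such a point.

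\medskip\noindent\emph{Minimizing $\Psi$.} In terms of $b$,
\[
\Psi=\max_{\pm}\;n^{-1}\sum_i(1\pm\bar\kappa h_i)e^{b_i}.
\]
Only the indices in $J=\{i:\bar\kappa|h_i|>1\}$ can have a negative coefficient. W.p.a.\ 1, we have $\max_i|h_i|\le\log n$ and $e^{\ell_0}\le2$. The minimizers then lie in $Q(C)$ with $C=\lceil\log2n\rceil$.

For each $i\in J$, cut the range $[-nC,C]$ of $b_i$ into intervals of length $n^{-4}$. This divides $Q(C)$ into at most $n^{6|J|}$ cells. On a cell, replace each $b_i$ with $i\in J$, in the formula for $\Psi$, by the left endpoint of its interval. The resulting function is convex and differs from $\Psi$ by at most $n^{-2}$. Minimize it to within $n^{-2}$ by (E), and keep the best cell. This yields the required point.

The Gaussian tail bound gives
\[
E|J|\le n^{1-\{(1+\epsilon)c\}^{-2}+o(1)}.
\]
By Markov's inequality, $n^{6|J|}\le\exp(n^\gamma)$ w.p.a.\ 1. The algorithm halts if any of the bounds on $h$ fails. This proves Result 4(ii).

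\subsection{Proof that no exponent below $\gamma^*$ is attained}

Choose rationals $\gamma_1$ and $\epsilon>0$ with
\[
\gamma<\gamma_1<1-(1+2\epsilon)^2/c^2.
\]
Let $k=\lceil9/\epsilon\rceil$, and let $a$ be the grid point nearest to $(1+2\epsilon)/\delta_n$. Then
\[
P(h_i=a)=n^{-(1+2\epsilon)^2/c^2+o(1)},\qquad P(h_i=0)=n^{-o(1)}.
\]
So, w.p.a.\ 1, the construction of Section 4.1 is possible for all $p\le n^{\gamma_1}$.

We verify (8), uniformly in such $p$ and in $z\in[1,2]$. Since $pka=o(n\delta_n)$,
\[
\partial_sS(0,z)=n\bar h+2pk(z-1)a<0
\]
w.p.a.\ 1, and hence $s_z>0$. The derivative $\partial_sS$ increases in both $s$ and $z$. Therefore $s_z\le s(0)$, which is $O_p(\delta_n)$ by (11). In particular $s(0)a=O_p(1)$, and
\begin{align*}
T_z&\ge\sum_ie^{s_zh_i}\ge ne^{s_z\bar h}=n(1-o_p(1)),\\
V_z&\le\sum_ih_i^2e^{s(0)|h_i|}+2pka^2e^{s(0)a}=n(1+o_p(1)).
\end{align*}
Thus $\kappa_za\ge1+2\epsilon-o_p(1)$, which exceeds $1+9/k$ w.p.a.\ 1. With the empty system and $p=\lfloor n^{\gamma_1}\rfloor$, formula (9) gives at least $2^{n^\gamma}$ estimates.

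Finally, suppose that an algorithm of exponent $\gamma$ succeeds with probability at least $3/4$. Given a formula with $M$ clauses, take $n=\lceil(6M+1)^{1/\gamma_1}\rceil$. Draw $h$, which can be done in polynomial time up to a total variation error $o(1)$. Run the algorithm on the sign system of the formula and on the empty system. By Section 4.3, this decides the formula with probability at least $3/4-o(1)$. The time taken is $\exp(O(M^{\gamma/\gamma_1}))=2^{o(M)}$, contrary to (ETH). This proves Result 4(iii).

\section{Conclusion}

For linear restrictions on a mean, the auxiliary parameter $\kappa$ of ETEL is a Lagrange multiplier in every sample (see Section 2). The threshold for computation is the boundary of the set of multipliers that EL admits.

\begin{itemize}
\item If $\rho\le1$, the root is a global optimum and $\hat\ell$ is the value of a convex problem (see Section 3).
\item If we only know that $\hat\rho\le1+\epsilon$, ETEL is NP-hard with a single overidentifying restriction, and can have $2^p$ estimates (see Section 4.4). It can fail to converge where EL and ET are root-$n$ consistent (see Section 4.5).
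\item Under correct specification and two moments, $\hat\rho\to0$, whatever the number of parameters (see Section 5.2).
\item Under a Gaussian violation of size $c/\sqrt{2\log n}$, the optimal exponent of the running time is $\max\{0,1-c^{-2}\}$, assuming (ETH) (see Sections 5.4 and 5.5).
\end{itemize}

Schennach (2007, Section 2.3) traces the failure of EL under misspecification to the constraint $\kappa'g_i<1$. ETEL escapes that failure by dropping the constraint, and the results above measure the computational price. The lower bounds are worst-case in $y$, and they let $p$ grow with $n$. They apply to any method meant to compute ETEL for general moment functions, but they do not say that a typical misspecified sample is hard.

\section*{References}

\begin{description}
\item Chandrasekaran, V. and Shah, P. (2016). Relative entropy relaxations for signomial optimization. \emph{SIAM J. Optim.} 26, 1147--1173.
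\item Chib, S., Shin, M. and Simoni, A. (2018). Bayesian estimation and comparison of moment condition models. \emph{J. Amer. Statist. Assoc.} 113, 1656--1668.
\item Falk, J. E. and Soland, R. M. (1969). An algorithm for separable nonconvex programming problems. \emph{Management Sci.} 15, 550--569.
\item Gr\"otschel, M., Lov\'asz, L. and Schrijver, A. (1988). \emph{Geometric Algorithms and Combinatorial Optimization}. Springer.
\item Han, S.-P. and Mangasarian, O. L. (1979). Exact penalty functions in nonlinear programming. \emph{Math. Programming} 17, 251--269.
\item Impagliazzo, R., Paturi, R. and Zane, F. (2001). Which problems have strongly exponential complexity? \emph{J. Comput. System Sci.} 63, 512--530.
\item Kitamura, Y. and Stutzer, M. (1997). An information-theoretic alternative to generalized method of moments estimation. \emph{Econometrica} 65, 861--874.
\item Qin, J. and Lawless, J. (1994). Empirical likelihood and general estimating equations. \emph{Ann. Statist.} 22, 300--325.
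\item Schennach, S. M. (2005). Accompanying document to ``Point estimation with exponentially tilted empirical likelihood''. arXiv:math/0512181.
\item Schennach, S. M. (2007). Point estimation with exponentially tilted empirical likelihood. \emph{Ann. Statist.} 35, 634--672.
\item Zwiernik, P., Uhler, C. and Richards, D. (2017). Maximum likelihood estimation for linear Gaussian covariance models. \emph{J. R. Stat. Soc. B} 79, 1269--1292.
\end{description}

\end{document}
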